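# The Loading Threshold of Recursive Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

How many hidden units does a recursive neural network need for a given set of $L$ labelled acyclic graphs? We study the least number $n^*$ for which the Jacobian of the training outputs has rank $L$ at almost all weights. From $n^*$ units on, the stationary points with nonzero error lie in a null set that does not depend on the targets, and $2n^*$ units load all real targets. With fewer than $n^*$ units, almost no target vector can be loaded.

For tanh networks and every training set with categorical labels and outdegree $o$, we prove that $\nu/2\le n^*\le 2(o+1)\nu$, where $\nu$ is a topological index obtained from maximum flows through the data. The exact value of $n^*$ can be computed in randomized polynomial time. For any $L$ distinct sequences over $m$ symbols, whatever their lengths, $\sqrt L-m/2-1\le n^*\le\lceil\sqrt L\rceil$. Over a fixed alphabet the order $\sqrt L$ persists for outdegree two, whereas for $o\ge3$ the worst case is $\Theta(L^{1-1/o})$. The proofs use Ax's theorem on the transcendence of exponentials to remove the effects of weight sharing.

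*Key words:* Recursive Neural Networks, Loading Problem, Memory Capacity, Network Flows, Ax–Schanuel Theorem.

## 1 Introduction

Loading a set of examples into a neural network is intractable when the network and the data are both arbitrary (Judd, 1990). In practice the network is chosen after the data are known, and one would like to read its proper size off the training set.

Gori and Sperduti (2005) pursued this goal for recursive networks, which process labelled graphs. They attached to a training set an index, the *reduction pointer*, and used it to choose enough hidden units for certain state matrices to have full rank with probability one. Under their hypotheses, a vanishing gradient then forces a vanishing error. The index is only an upper bound, and its computation takes exponential time in the worst case. It also spends a whole hidden unit on every substructure that it cannot eliminate, although each of the $n$ units has more than $n$ weights.

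In this paper we determine how many units are both necessary and sufficient. We consider the property that, at almost all weights and for all targets, a vanishing gradient forces a vanishing error. The least number of units with this property is called the *loading threshold* $n^*$. Up to a factor of two, it is also the least number of units that load all real targets. For standard tanh networks we prove three results.

**(A)** For every training set with categorical labels, $n^*$ lies between $\nu/2$ and $2(o+1)\nu$, where the *routing index* $\nu$ is computed by maximum flows (Theorem 5.1). There is no assumption on the size or depth of the graphs, on their common substructures, or on the alphabet. The lower bound holds for every differentiable activation function.

**(B)** For the same training sets, $n^*$ itself can be computed in randomized polynomial time (Theorem 5.2).

**(C)** As long as $L\le n^2$, only the labels and children of the supersources matter (Theorem 6.1). In particular, the threshold of any set of sequences over a fixed alphabet is $\sqrt L+O(1)$, which is asymptotically one example per weight (Theorem 6.2). Under a mild condition this remains true for real-valued sequences.

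### 1.1 Outline of the proofs

The difficulty is that the same weights produce the states of all vertices, and there may be far more vertices than weights. The states therefore cannot be chosen one at a time. Since the inputs are discrete, they cannot be perturbed into general position either. We proceed as follows.

i) We write the net input of a vertex as a sum of *signals*, one for its label and one for each child.

ii) We prove that the weights and the exponentials of all signals are algebraically independent. The Jacobian is a rational function of these quantities. Its largest rank is therefore unchanged if the signals are given arbitrary complex values, including values that no weights produce.

iii) We move the signals toward poles of tanh, which makes each unit sensitive on a prescribed set of vertices only. The linearized network can then be made to follow a flow through the training set. A minimum cut gives the converse.

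iv) To obtain the sharp constant, we examine the rational combinations of signals that are determined by the outputs. If there are many, the outputs have $n^2$ degrees of freedom. If there are few, weight sharing causes no loss of rank.

Section 2 reviews related work, and Section 3 defines the model and the threshold. Section 4 carries out step ii), Section 5 proves (A) and (B), and Section 6 proves (C) and gives examples. Section 7 concludes.

## 2 Earlier studies on the number of hidden units

For feedforward networks, Poston et al. (1991) and Yu and Chen (1995) used about one hidden unit per example to obtain a hidden-layer matrix of full rank. Rank conditions were developed for recurrent networks by Bianchini et al. (1994), and for recursive networks by Frasconi et al. (1997) and Gori and Sperduti (2005). Several of these papers pass from full rank at almost all weights to the absence of all suboptimal local minima. Ding et al. (2019) showed that the resulting feedforward statement is false. We do not use this step, and we make no claim about the exceptional null set.

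The memory capacity of feedforward networks is well understood. With two hidden layers, $O(\sqrt L)$ units interpolate $L$ examples (Huang, 2003; Yun et al., 2019). Madden and Thrampoulidis (2024) and Madden (2024) obtained the optimal order for analytic activations and generic inputs by bounding the rank of the Jacobian. As they do, we pass from full rank to all targets by doubling the network, a device they trace to Zhang et al. (2021). In these works the inputs are vectors and each layer has its own weights.

With shared weights less is known. Hammer (2000) interpolates finite sets of symbolic trees with a number of neurons linear in $L$. Threshold networks simulate an automaton with $q$ states using $O(\sqrt q)$ neurons, if several layers or updates are allowed per symbol (Indyk, 1995; Horne and Hush, 1996). That bound concerns binary outputs and depends on the number of states. Allen-Zhu et al. (2019) prove convergence of gradient descent for recurrent ReLU networks whose width is polynomial in the number and the length of the sequences. The VC dimension bounds of Koiran and Sontag (1998) concern the most favourable training set, rather than a given one. We know of no earlier matching upper and lower bounds for arbitrary sets of sequences or graphs.

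Our tools also have precedents. The poles of tanh are used in the study of identifiability (Fefferman, 1994; Vlačić and Bölcskei, 2021). Grohs and Trödler (2026) use analytic continuation to decide when the map from the weights of a feedforward network to its function on the whole input space has full rank. Khalife and Basu (2023) apply the Lindemann–Weierstrass theorem to separate vertices with graph neural networks. The link between generic ranks and disjoint paths is classical when all edge weights are independent (Lindström, 1973). The use of Ax's theorem in Section 6 follows the predimension arguments for exponential fields (Kirby, 2010).

## 3 Recursive networks and their loading threshold

The inputs are directed ordered acyclic graphs (DOAGs) with a supersource and outdegree at most $o\ge 1$ (Frasconi et al., 1998). A vertex $v$ has a label $u_v\in\mathbb R^m$ and children $ch_1[v],\dots,ch_o[v]$, some of which may be missing. The labels are *categorical* if they are standard unit vectors. Put $\bar u_v=(u_v,1)\in\mathbb R^{m+1}$. A network with $n$ hidden units computes
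$$
x_v=\tanh\Big(\sum_{k=1}^o A_k\,x_{ch_k[v]}+B\bar u_v\Big)\in\mathbb R^n,\qquad y_s=c^Tx_s+c_0, \tag{1}
$$
where $s$ is a supersource and a missing child has state zero. The weights $\omega=(A_1,\dots,A_o,B,c,c_0)$ range over $\mathbb R^W$, with $W=on^2+(m+2)n+1$. Passing $y_s$ through a further tanh would change none of the ranks considered below.

The state $x_v$ depends only on the tree obtained by unfolding the graph below $v$. We merge all vertices of the training set that have the same unfolding, and obtain its *minimal DOAG* (cf. Sperduti and Starita, 1997). Let $V$ be its vertex set. A member of $V$ is determined by its label and its children. Let $S\subseteq V$ consist of the $L$ supersources, which are assumed distinct. One of them may be a descendant of another, so targets at internal vertices are allowed.

**Definition 3.1** *The* label ports *are the members of a fixed $\mathbb Z$-basis of the additive group generated by the vectors $\bar u_v$. For categorical labels we take the distinct $\bar u_v$ themselves. The* pointer ports *are the pairs $(k,w)$ such that $w$ is the $k$-th child of some vertex. Label ports have* class $0$*, and $(k,w)$ has class $k$. The set of all ports is $P$.*

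For $v\in V$ define $h_v\in\mathbb Z^P$ as follows. Its label coordinates are the coordinates of $\bar u_v$ in the chosen basis. Its coordinate $(k,w)$ is $1$ if $ch_k[v]=w$ and $0$ otherwise. The support $P(v)$ of $h_v$ is the set of *ports of $v$*. The vectors $h_v$ are distinct. Since every $\bar u_v$ ends in $1$, they are also nonzero and no two are opposite. For categorical labels, $h_v$ is the indicator of $P(v)$, and $v$ has at most one port in each class.

The *signals* form the $n\times P$ matrix $z$ with columns $z_{\cdot a}=Ba$ for a label port $a$, and $z_{\cdot(k,w)}=A_kx_w$ for a pointer port. If $z_i$ is its $i$-th row, then
$$
x_{iv}=\tanh(h_v\cdot z_i). \tag{2}
$$
A variation $\dot\omega$ of the weights propagates according to
$$
\begin{aligned}
\dot z_{\cdot a}&=\dot Ba, &\qquad \dot z_{\cdot(k,w)}&=\dot A_kx_w+A_k\dot x_w,\\
\dot x_{iv}&=g_{iv}\;h_v\cdot\dot z_i, & \dot y_s&=\dot c^{\,T}x_s+\dot c_0+c^T\dot x_s,
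\end{aligned} \tag{3}
$$
with *gains* $g_{iv}=\tanh'(h_v\cdot z_i)$. For arbitrary arrays $x$ and $g$, equations (3) define a linear map $\dot\omega\mapsto\dot y$. We denote its $L\times W$ matrix by $J(A,c,x,g)$. With the true states and gains it is the Jacobian $J(\omega)$.

**Definition 3.2** *Let $\rho_n=\max_\omega\operatorname{rank}J(\omega)$ for the network with $n$ hidden units. The* loading threshold *$n^*$ is the least $n$ with $\rho_n=L$.*

By analyticity, $J(\omega)$ has rank $\rho_n$ outside a closed null set. Adding a unit with zero outgoing weights shows that $\rho_{n+1}\ge\rho_n$.

The next proposition explains the role of the threshold. Its arguments are standard; the last part combines doubling with the local convergence argument of Chizat et al. (2019). For targets $d\in\mathbb R^S$ let $E(\omega)=\frac12\|y(\omega)-d\|^2$. We say that $d$ *can be loaded* if $E$ has a zero.

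**Proposition 3.1**

*i) If $n\ge n^*$, there is a closed null set, independent of the targets, that contains every stationary point with $E>0$.*

*ii) If $n<n^*$, the target vectors that can be loaded form a null set. Moreover, almost every $\omega$ is a local minimum with $E>0$ for suitable targets.*

*iii) If $n\ge2n^*$, every target vector can be loaded.*

**Proof:** i) We have $\nabla E=J^T(y-d)$, and $J^T$ is injective outside a closed null set.

ii) The first claim is Sard's theorem. Let $J(\omega)$ have rank $\rho_n<L$. By the constant rank theorem, a neighbourhood of $\omega$ is mapped into a submanifold of dimension $\rho_n$. Let $r$ be a unit normal to it at $y^0=y(\omega)$. For some $C>0$ and all nearby weights, $|r\cdot(y-y^0)|\le C\|y-y^0\|^2$. If $d=y^0+\varepsilon r$ with $0<2C\varepsilon<1$, then
$$
\|y-d\|^2=\|y-y^0\|^2-2\varepsilon\, r\cdot(y-y^0)+\varepsilon^2\ge\varepsilon^2=\|y^0-d\|^2 .
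$$

iii) Take a network with $n^*$ units whose Jacobian has rank $L$. Place two copies side by side, with output weights $c$ and $-c$ and with $c_0=0$. All outputs are then zero and the Jacobian still has rank $L$. Hence $\|J^Tr\|\ge\kappa\|r\|$ for all $r$, throughout a ball of some radius $R$ around these weights, with $\kappa>0$.

Choose $\varepsilon>0$ with $\varepsilon\|d\|<\kappa R$, and run gradient flow from the centre of the ball with targets $\varepsilon d$. While the residual $r=y-\varepsilon d$ is nonzero and the flow is in the ball,
$$
\frac{d}{dt}\|r\|=-\frac{\|J^Tr\|^2}{\|r\|}\le-\kappa\Big\|\frac{d\omega}{dt}\Big\|\le-\kappa^2\|r\|.
$$
The trajectory thus has length less than $R$, stays in the ball, and converges to a point where $y=\varepsilon d$. Dividing the output weights and $c_0$ by $\varepsilon$ loads $d$. □

Part i) holds equally for any differentiable error that vanishes whenever its derivatives with respect to the outputs do. This includes the threshold-LMS error used by Gori and Sperduti (2005).

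## 4 Freeing the signals

The labels in this section are arbitrary. We begin with a familiar property of tanh.

**Lemma 4.1** *The functions $1$ and $\tanh(h_v\cdot\zeta)$, $v\in V$, of $\zeta\in\mathbb R^P$ are linearly independent, and so are the functions $\tanh'(h_v\cdot\zeta)$. For almost all $\zeta_1,\dots,\zeta_n\in\mathbb R^P$, any $n$ or fewer of the vectors $(\tanh(h_v\cdot\zeta_j))_{j\le n}$, $v\in V$, are linearly independent. The same holds with $\tanh'$ in place of $\tanh$.*

**Proof:** Choose $\zeta^0$ so that the numbers $\alpha_v=|h_v\cdot\zeta^0|$ are positive and distinct. As $t\to\infty$ we have $\tanh'(t\,h_v\cdot\zeta^0)\sim4e^{-2\alpha_vt}$, so these functions are independent. Differentiation along the same line gives the claim for $1$ and the functions $\tanh(h_v\cdot\zeta)$.

Any $r$ independent functions have a nonsingular matrix of values at some $r$ points. Its determinant is analytic in the points, so it is nonzero almost everywhere. There are only finitely many subsets of $V$ to consider. □

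We use the following theorem, in which $\operatorname{td}_{\mathcal K}$ denotes transcendence degree over $\mathcal K$.

**Ax's theorem** (Ax, 1971, Theorem 3). *Let $\mathcal M$ be a field of characteristic zero with a finite family of derivations $D_l$, whose common kernel is $\mathcal K$. Let $f_1,\dots,f_N\in\mathcal M$ be linearly independent over $\mathbb Q$ modulo $\mathcal K$. Let $e_1,\dots,e_N\in\mathcal M$ be nonzero and satisfy $D_le_j=e_jD_lf_j$ for all $l,j$. Then*
$$
\operatorname{td}_{\mathcal K}\mathcal K(f_1,\dots,f_N,e_1,\dots,e_N)\ge N+\operatorname{rank}(D_lf_j).
$$

From now on $\mathcal M$ is the field of quotients of real analytic functions on $\mathbb R^W$. The individual weights are regarded as elements of $\mathcal M$.

**Lemma 4.2** *Let the differentials of a finite set $Y\subset\mathcal M$ span an $\mathcal M$-space of dimension $\rho$. Let $\mathcal K$ be the field of all $f\in\mathcal M$ whose differential lies in this space. If the analytic functions $f_1,\dots,f_N$ are linearly independent over $\mathbb Q$ modulo $\mathcal K$, then*
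$$
\operatorname{td}_{\mathcal K}\mathcal K(\omega,f_1,\dots,f_N,e^{f_1},\dots,e^{f_N})\ge N+W-\rho .
$$

**Proof:** Let $D_1,\dots,D_{W-\rho}$ be a basis of the $\mathcal M$-linear combinations of partial derivatives that annihilate $Y$. Their common kernel is $\mathcal K$. Write $Df=(D_lf)_l$, and let $r$ be the rank of $Df_1,\dots,Df_N$. By Ax's theorem, the $f_j$ and $e^{f_j}$ contribute at least $N+r$ to the transcendence degree.

The images of the weights under $D$ span $\mathcal M^{W-\rho}$. Choose $W-\rho-r$ weights whose images are independent modulo the $Df_j$. If an element is algebraic over the field generated over $\mathcal K$ by some others, its image under $D$ lies in the span of theirs. Hence each chosen weight raises the transcendence degree by one. □

Put $e_{ip}=\exp(2z_{ip})\in\mathcal M$, and write $e_i^q=\prod_pe_{ip}^{q_p}$ for $q\in\mathbb Z^P$. Equation (2) becomes
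$$
x_{iv}=\frac{e_i^{h_v}-1}{e_i^{h_v}+1},\qquad g_{iv}=1-x_{iv}^2. \tag{4}
$$

**Lemma 4.3** *The $W$ weights and the $n|P|$ functions $e_{ip}$ are algebraically independent over $\mathbb R$.*

**Proof:** List the vertices as $v_1,v_2,\dots$, with children before parents. Let $P_t$ consist of the label ports and the pointer ports $(k,v_r)$ with $r\le t$. Then $P(v_r)\subseteq P_{r-1}$. We prove by induction on $t\ge0$ that the weights and the $e_{ip}$ with $p\in P_t$ are algebraically independent.

Suppose that $\sum_i\sum_{p\in P_t}q_{ip}z_{ip}$ equals a real constant $\kappa$, where the $q_{ip}$ are rational. This relation reads
$$
\sum_{j=1}^n\sum_{r\le t}\Big(\sum_{i,k}q_{i,(k,v_r)}A_k[i,j]\Big)x_{jv_r}+\Big(\sum_{i,a}q_{ia}(Ba)_i-\kappa\Big)=0 .
$$
For $t=0$ the first sum is empty. For $t>0$, by (4), the states in it are rational functions of the $e_{jp}$ with $p\in P_{t-1}$. By induction, the relation is an identity in independent variables. It therefore remains true if $\omega$ is fixed and each $x_{jv}$ is replaced by $\tanh(h_v\cdot\zeta_j)$, with arbitrary $\zeta_j\in\mathbb R^P$.

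Applying Lemma 4.1 to one $\zeta_j$ at a time, we find that every bracket vanishes for all $\omega$. Hence $q_{ip}=0$ for all pointer ports, and $\sum_aq_{ia}a=0$ for all $i$. The label ports are independent over $\mathbb Q$, so $q=0$.

Apply Lemma 4.2 to the functions $2z_{ip}$, $p\in P_t$, with $Y=\emptyset$ and thus $\mathcal K=\mathbb R$. These functions are rational in the weights and the $e_{ip}$, $p\in P_t$. So the weights and these exponentials generate a field of transcendence degree at least $W+n|P_t|$, which is their number. □

Call $\zeta\in\mathbb C^{n\times P}$ *admissible* if no $h_v\cdot\zeta_i$ is a pole of tanh. For such $\zeta$, let $\tilde J(A,c,\zeta)$ be the matrix $J(A,c,x,g)$ with $x_{iv}=\tanh(h_v\cdot\zeta_i)$ and $g_{iv}=\tanh'(h_v\cdot\zeta_i)$. No relation between $\zeta$ and the weights is imposed.

**Theorem 4.1** *(Free signals) The number $\rho_n$ is the largest rank of $\tilde J(A,c,\zeta)$ over all real $A,c$ and all admissible $\zeta$.*

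**Proof:** We have $J(\omega)=\tilde J(A,c,z(\omega))$, which gives one inequality. By (4), a minor of $\tilde J$ is a rational function, with real coefficients, of $A$, $c$ and the numbers $\exp(2\zeta_{ip})$. Its denominator does not vanish at admissible points. If the minor has order greater than $\rho_n$, it vanishes at $\zeta=z(\omega)$ for all $\omega$. By Lemma 4.3 it is then the zero rational function. □

## 5 The routing index for categorical labels

Throughout this section the labels are categorical. The index rests on the following picture. Each example needs one degree of freedom. This may come from a label, or from a matrix $A_k$, which has $n^2$ to offer. It must then travel up to the supersource through ports, each of which carries only $n$ numbers.

**Definition 5.1** *A* route *is a sequence $p_1,v_1,\dots,p_t,v_t$, with $t\ge1$, such that $p_j\in P(v_j)$ for all $j$, and each $p_{j+1}$ is a pointer port of the form $(k,v_j)$. An* $r$-routing *consists of one route ending at each $s\in S$, subject to two conditions:*

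*i) every port lies on at most $r$ of the routes;*

*ii) for each $k\ge1$, at most $r^2$ of the routes begin with a port of class $k$.*

*The* routing index *$\nu$ is the least positive integer $r$ for which an $r$-routing exists.*

Clearly $\nu\le L$. To test a value of $r$, build an acyclic flow network with a node for each pointer $k$, each port and each vertex. The source is joined to the label ports and to the pointer nodes, and pointer node $k$ is joined to the ports of class $k$. A port $p$ is joined to the vertices $v$ with $p\in P(v)$, and a vertex $v$ is joined to the ports $(k,v)$. Every $s\in S$ is joined to the sink by an arc of capacity $1$. Pointer nodes have capacity $r^2$, ports have capacity $r$, and all other capacities are infinite.

An $r$-routing exists exactly when this network has an integral flow of value $L$. Thus $\nu$ is computable in polynomial time.

**Lemma 5.1** *If $2n<\nu$, then $\rho_n<L$.*

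**Proof:** There is no $2n$-routing. By the max-flow min-cut theorem, there are sets $U\subseteq S$, $Z\subseteq P$ and $C\subseteq\{1,\dots,o\}$ with
$$
|U|>2n|Z|+4n^2|C|, \tag{5}
$$
such that every route ending in $U$ contains a port of $Z$ or begins with a port whose class is in $C$.

Consider a variation with $\dot c=0$, $\dot c_0=0$, $\dot A_k=0$ for $k\in C$, and $\dot z_{\cdot p}=0$ for $p\in Z$. We claim that $\dot y_s=0$ for all $s\in U$. By (3), if $\dot x_v\ne0$, then $\dot z_{\cdot p}\ne0$ for some $p\in P(v)$, and this port is not in $Z$. Either $p$ is a label port, or $p=(k,w)$ with $\dot A_k\neq0$, or $p=(k,w)$ with $\dot x_w\ne0$. In the last case we repeat the argument at $w$. Starting from $s\in U$ with $\dot x_s\ne0$, we would obtain a route that avoids $Z$ and begins in a class outside $C$. This proves the claim.

The rows of $J(\omega)$ indexed by $U$ therefore have rank at most
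$$
n+1+n|Z|+n^2|C|. \tag{6}
$$
For $s\in U$ and $p\in P(s)$, the pair $p,s$ is a route. Taking for $p$ the label port shows that $Z\ne\emptyset$. If $C=\emptyset$, these routes show that $P(s)\subseteq Z$ for all $s\in U$, and $|U|>1$ then forces $|Z|\ge2$. In both cases $n+1\le n|Z|+3n^2|C|$. By (5), the bound (6) is less than $|U|$. □

This proof uses only (3), so it applies to every differentiable activation function. For the converse we need to control the vertices at which a unit is sensitive.

**Lemma 5.2** *Fix a class $k$. Let $I\subseteq V$ be such that each $v\in I$ has a port $p(v)$ of class $k$, and these ports are distinct. Then there are vectors $\zeta(\varepsilon)\in\mathbb C^P$ such that no $h_w\cdot\zeta(\varepsilon)$ is a pole of tanh for small $\varepsilon>0$, and*
$$
\lim_{\varepsilon\to0}\;-\sinh^2(\varepsilon)\,\tanh'(h_w\cdot\zeta(\varepsilon))=\begin{cases}1& w\in I,\\ 0& w\in V\setminus I.\end{cases}
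$$

**Proof:** Choose real numbers $\beta_p$, $p\in P$, linearly independent over $\mathbb Q$. For $v\in I$ put
$$
\zeta_{p(v)}=\tfrac{\pi}{2}\sqrt{-1}+\varepsilon-\sum_{p\in P(v)\setminus\{p(v)\}}\beta_p,
$$
and put $\zeta_p=\beta_p$ for all remaining ports.

If $w$ has none of the ports $p(v)$, then $h_w\cdot\zeta$ is real and does not depend on $\varepsilon$. Otherwise $w$ has exactly one of them, say $p(v)$, and
$$
h_w\cdot\zeta=\tfrac{\pi}{2}\sqrt{-1}+\varepsilon+(h_w-h_v)\cdot\beta .
$$
The last term is real, and it vanishes if and only if $w=v$. The claim follows from $\tanh'(\frac\pi2\sqrt{-1}+t)=-1/\sinh^2t$. □

**Lemma 5.3** *If $n=2(o+1)\nu$, then $\rho_n=L$.*

**Proof:** Fix a $\nu$-routing. A *step* is a pair $(p_j,v_j)$ of one of its routes, and steps of different routes count as different. The class of a step is that of its port. A step is *initial* if $j=1$. There are $L$ initial steps, and all other steps have class at least $1$.

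*Assigning units to steps.* Divide the units into groups of size $\nu$: *entry* groups $E_0,\dots,E_o$, *relay* groups $R_1,\dots,R_o$, and one *feature* group $F$. Assign a unit of $E_k$ to each initial step of class $k$, and a unit of $R_k$ to each other step of class $k$, so that:

(a) different steps with the same port receive different units;

(b) for $k\ge1$, each unit of $E_k$ receives at most $\nu$ steps.

To do so, list the steps belonging to a group with equal ports consecutive, and deal out the units of the group cyclically. Conditions i) and ii) of Definition 5.1 give (a) and (b).

For $i\notin F$, let $I_i$ be the set of vertices of the steps assigned to $i$. A vertex has at most one port in each class. So by (a), different steps assigned to $i$ have different vertices, and $I_i$ satisfies the hypothesis of Lemma 5.2.

*Choosing the linearized network.* Let $\Gamma$ be a real matrix whose columns are indexed by the units outside $F$, and whose rows are indexed by the relay units and an extra index $0$. For $j\notin F$, put $A_k[i,j]=\Gamma_{ij}$ when $i\in R_k$, and put $c_j=\Gamma_{0j}$. All other entries of the $A_k$ and of $c$ are zero. By Lemma 4.1, fix real $\zeta_j$, $j\in F$, such that any $\nu$ or fewer of the vectors $\varphi_w=(\tanh(h_w\cdot\zeta_j))_{j\in F}$ are independent.

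We allow only variations of the rows of $B$ in $E_0$ and of the blocks $A_k[E_k,F]$. For the units outside $F$, equations (3) become
$$
\begin{aligned}
\dot x_{iv}&=g_{iv}\,(\dot B\bar u_v)_i &&(i\in E_0),\\
\dot x_{iv}&=g_{iv}\,\dot A_k[i,F]\,\varphi_{ch_k[v]} &&(i\in E_k,\ k\ge1),\\
\dot x_{iv}&=g_{iv}\sum_{j\notin F}\Gamma_{ij}\,\dot x_{j,ch_k[v]} &&(i\in R_k),\\
\dot y_s&=\sum_{j\notin F}\Gamma_{0j}\,\dot x_{js},
\end{aligned} \tag{7}
$$
where a missing child contributes zero. The states of the units outside $F$ do not occur in (7). Let $\Phi(\Gamma,g)$ be the matrix of the resulting map from the allowed variations to $\dot y$.

By Theorem 4.1, $\Phi(\Gamma,g)$ has rank at most $\rho_n$ for every $\Gamma$, whenever $g_{iv}=\tanh'(h_v\cdot\zeta_i)$ with $\zeta$ admissible. For real $t\ne0$, rescaling all $\dot x_{iv}$ in (7) shows that $\Phi(\Gamma,tg)=\Phi(t\Gamma,g)$. The rank bound therefore holds for real multiples of such gains, and it passes to limits. By Lemma 5.2, applied to each unit outside $F$, it holds for
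$$
g_{iv}=1\quad(v\in I_i),\qquad g_{iv}=0\quad(v\notin I_i).
$$
Fix these gains. Choose $\Gamma$ with all square submatrices nonsingular, for instance a Cauchy matrix. It remains to prove that $\Phi(\Gamma,g)$ has rank $L$.

*Computing the rank.* Consider the $L$ numbers $\dot x_{iv}$ with $i$ an entry unit and $v\in I_i$. They can be prescribed arbitrarily, because each entry unit has its own weights and sees independent inputs. Indeed, for $i\in E_0$ the vertices of $I_i$ have distinct categorical labels. For $i\in E_k$ with $k\ge1$, they have distinct $k$-th children, and by (b) there are at most $\nu$ of them. So there is an $L$-dimensional space of allowed variations on which these numbers are coordinates. It suffices to show that $\dot y=0$ forces $\dot x_{jw}=0$ for all $j\notin F$ and $w\in V$.

We use induction on $w$, treating parents before children. Suppose that $r$ routes contain $w$. Their steps at $w$ are assigned to $r$ distinct units, namely the $j$ with $w\in I_j$. For all other $j$ the gain is zero, so $\dot x_{jw}=0$. Each of the $r$ routes now supplies one equation.

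If a route ends at $w$, then $\sum_j\Gamma_{0j}\dot x_{jw}=\dot y_w=0$. At most one route does so. If a route continues through a port $(k,w)$ to a parent $v$, let $i\in R_k$ be the unit of that step. Then $\sum_j\Gamma_{ij}\dot x_{jw}=\dot x_{iv}=0$ by induction. Different routes give different units $i$, either because the classes differ or by (a).

We have obtained $r$ homogeneous equations in the $r$ unknowns, and their matrix is a square submatrix of $\Gamma$. All the unknowns therefore vanish. □

**Theorem 5.1** *(Routing theorem) For every training set of DOAGs with categorical labels,*
$$
\frac\nu2\le n^*\le2(o+1)\,\nu .
$$
*In particular, $4(o+1)\nu$ hidden units load every target vector, whereas fewer than $\nu/2$ load almost none.*

**Proof:** Combine Lemmas 5.1 and 5.3 with Proposition 3.1. □

For a fixed alphabet the index takes a simple form. Let $P(U)=\bigcup_{s\in U}P(s)$, and define the *density* of the training set as
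$$
\mu=\max_{\emptyset\ne U\subseteq S}\frac{|U|}{|P(U)|}.
$$

**Corollary 5.1** *Fix $o$ and $m$. Then $n^*=\Theta(\sqrt L+\mu)$, uniformly over all training sets. If $o\le2$, every training set has $n^*=\Theta(\sqrt L)$. If $o\ge3$, the largest threshold of a set of $L$ graphs is $\Theta(L^{1-1/o})$.*

**Proof:** The last port of a route ending in $U$ lies in $P(U)$, so $\nu\ge\mu$. Counting the routes by their first ports gives $L\le o\nu^2+m\nu$. Conversely, by Hall's theorem each $s\in S$ can choose one of its own ports so that no port is chosen more than $\lceil\mu\rceil$ times. These one-step routes show that $\nu\le\max(\lceil\mu\rceil,\lceil\sqrt L\rceil)$. The first claim now follows from Theorem 5.1.

A member of $U$ is determined by its label and, for each $k\ge1$, by its port of class $k$ or the absence of one. Since $P(U)$ contains a label port, each of these $o$ choices has at most $|P(U)|$ outcomes. Thus $|U|\le m|P(U)|^o$, and $\mu\le m^{1/o}L^{1-1/o}$. This gives the remaining upper bounds.

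For the lower bound, take $K=\lfloor L^{1/o}\rfloor$ distinct trees. Let the training set include all $K^o$ trees whose root has a fixed label and has $o$ of these trees as children. These roots have $oK+1$ ports in all, so $\mu\ge K^o/(oK+1)$. □

### 5.1 Computing the threshold exactly

The threshold is defined through identities between nested transcendental functions. Theorem 4.1 reduces it to exact rational arithmetic.

**Algorithm** (`threshold`)

*Input:* a training set with categorical labels.

*Output:* a number of hidden units.

For $n=1,\dots,2(o+1)L$:

1. Put $\Delta=3(o+1)n|V|L$.
2. Draw the entries of the $A_k$ and of $c$, and numbers $e_{ip}$, independently and uniformly from $\{1,\dots,2\Delta\}$.
3. Compute $x$ and $g$ from (4), and $J(A,c,x,g)$ from (3).
4. If this matrix has rank $L$, return $n$.

If no value was returned, return $2(o+1)L$.

**Theorem 5.2** *The algorithm runs in time polynomial in $o$, $m$ and $|V|$. Its output is never less than $n^*$, and equals $n^*$ with probability at least $1/2$.*

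**Proof:** By Theorem 4.1 the test fails for $n<n^*$, and $n^*\le2(o+1)L$ by Theorem 5.1.

Expand (3) along paths. Each monomial in an entry of $J$ contains at most $|V|$ weights, and at most one factor $x_{iv}$ or $g_{iv}$ for each vertex $v$. After multiplication by $\prod_{i,v}(e_i^{h_v}+1)^2$, each entry is therefore a polynomial in $A,c,e$ of degree at most $2(o+1)n|V|+|V|$. The minors of order $L$ then have degree at most $\Delta$. For $n=n^*$ one of them is a nonzero polynomial. A nonzero polynomial of degree at most $\Delta$ vanishes at the chosen random point with probability at most $1/2$ (Schwartz, 1980).

All intermediate quantities in (3) have the same common denominator, and numerators of polynomial length. So the matrix and its rank are computed exactly in polynomial time. □

Taking the least output of $t$ independent runs reduces the probability of error to $2^{-t}$.

## 6 One example per weight

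We now allow arbitrary real labels again. Let $P^\circ=P$ if the labels are categorical, and let $P^\circ$ be the set of pointer ports otherwise. In both cases the coordinates of $h_v$ in $P^\circ$ are $0$ or $1$.

**Definition 6.1** *The* flat rank *$\tau_n$ is the largest rank, over real arguments, of the Jacobian of the $L$ functions*
$$
c_0+\sum_{i=1}^nc_i\tanh(h_s\cdot\zeta_i),\qquad s\in S,
$$
*with respect to $c$, $c_0$ and the $\zeta_{ip}$ with $p\in P^\circ$.*

These functions are the outputs of a network with one hidden layer, in which every pointer port has its own weight vector. That network sees only the labels of the supersources and which of their children coincide. It may have far more weights than the recursive network.

**Theorem 6.1** *For every training set, $\rho_n\ge\min(n^2,\tau_n)$. For categorical labels, $\min(n^2,\rho_n)=\min(n^2,\tau_n)$.*

**Proof:** For categorical labels, the chain rule gives $\rho_n\le\tau_n$. It suffices to prove the first assertion.

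*The signals determined by the outputs.* Let $\mathcal K$ be the field of Lemma 4.2 for $Y=\{y_s:s\in S\}$, so that $\rho=\rho_n$. Define
$$
\Lambda=\Big\{q\in\mathbb Q^{n\times P}:\ \sum_{i,p}q_{ip}z_{ip}\in\mathcal K\Big\}.
$$
For a signed permutation matrix $\Pi$, consider the change of weights $(A_k,B,c)\mapsto(\Pi A_k\Pi^T,\Pi B,\Pi c)$. Since tanh is odd, it replaces $z$ by $\Pi z$ and preserves $y$. It therefore preserves $\mathcal K$. Hence $\Lambda$ is invariant under left multiplication by signed permutation matrices, and these span all rational $n\times n$ matrices. It follows that $\Lambda$ consists of all matrices whose rows lie in one subspace $\Lambda_0\subseteq\mathbb Q^P$.

Let $\Lambda_1$ consist of the vectors of $\Lambda_0$ that vanish on $P^\circ$, and let $b=\dim\Lambda_1$. Choose a basis of $\Lambda_1$ made of integer vectors. Extend it by integer vectors $q^1,\dots,q^\ell$ to a basis $Q$ of $\Lambda_0$. Then $\dim\Lambda=n(b+\ell)$. Consider the fields
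$$
\mathcal F=\mathbb R(\omega,e),\qquad \mathcal F_1=\mathbb R\big(y_s,\ e_i^q\big),\qquad \mathcal F_0=\mathcal F_1\big(q^1\!\cdot z_i,\dots,q^\ell\!\cdot z_i\big),
$$
where $s\in S$, $q\in Q$ and $i\le n$. By (4) and the definition of $\Lambda$, we have $\mathcal F_0\subseteq\mathcal F\cap\mathcal K$. We estimate the transcendence degree of $\mathcal F_0$ in two ways.

*Upper estimate.* Among the functions $2z_{ip}$ there are $n|P|-n(b+\ell)$ that are linearly independent over $\mathbb Q$ modulo $\mathcal K$. Lemma 4.2 gives
$$
\operatorname{td}_{\mathcal K}\mathcal K(\omega,e)\ge n|P|-n(b+\ell)+W-\rho_n .
$$
Since $\mathcal F_0\subseteq\mathcal K$, the left side is at most $\operatorname{td}_{\mathcal F_0}\mathcal F=W+n|P|-\operatorname{td}_{\mathbb R}\mathcal F_0$. Thus
$$
\operatorname{td}_{\mathbb R}\mathcal F_0\le\rho_n+n(b+\ell). \tag{8}
$$

*Lower estimate.* By Lemma 4.3 we may treat $\omega$ and $e$ as independent variables. The transcendence degree of a family of rational functions is the rank of its Jacobian.

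The $n(b+\ell)$ monomials $e_i^q$ have linearly independent exponent vectors, so they are algebraically independent. The $nb$ monomials with $q\in\Lambda_1$ involve only variables $e_{ip}$ with $p\notin P^\circ$. The outputs have rank $\tau_n$ with respect to the other variables. Hence
$$
\operatorname{td}_{\mathbb R}\mathcal F_1\ge nb+\max(n\ell,\tau_n). \tag{9}
$$

The field $\mathcal F_1$ lies in $\mathbb R(c,c_0,e)$. Over the latter field, $q\cdot z_i$ is a linear form in the $i$-th rows of $B,A_1,\dots,A_o$. Its coefficient vector does not depend on $i$, and equals
$$
\psi(q)=\Big(\sum_aq_a\,a,\ \ \Big(\sum_wq_{(k,w)}\,x_{jw}\Big)_{k\le o,\ j\le n}\Big).
$$
We claim that $\psi(q^1),\dots,\psi(q^\ell)$ have rank at least $\min(\ell,n)$. It is enough to verify this for one specialization $x_{jw}=\tanh(h_w\cdot\zeta_j)$ with real $\zeta_j$.

Let $H$ be the real span of $q^1,\dots,q^\ell$, and let $H_0=\{q\in H:\sum_aq_aa=0\}$. Every nonzero $q\in H_0$ has a nonzero pointer coordinate. For categorical labels this holds because the label ports are independent over $\mathbb R$. Otherwise it holds because the restrictions of $q^1,\dots,q^\ell$ to $P^\circ$ are independent over $\mathbb Q$, and hence over $\mathbb R$.

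Choose $\zeta_1,\dots,\zeta_n$ in turn, and put
$$
H_j=\Big\{q\in H_{j-1}:\ \sum_wq_{(k,w)}\tanh(h_w\cdot\zeta_j)=0\text{ for all }k\Big\}.
$$
If $H_{j-1}\neq0$, Lemma 4.1 lets us choose $\zeta_j$ with $H_j\ne H_{j-1}$. The kernel $H_n$ of $\psi$ on $H$ then has dimension at most $\max(0,\ell-n)$, which proves the claim.

Different units $i$ involve disjoint sets of weights, and linearly independent linear forms are algebraically independent. Therefore
$$
\operatorname{td}_{\mathcal F_1}\mathcal F_0\ge n\min(\ell,n). \tag{10}
$$

Combining (8), (9) and (10), we obtain
$$
\rho_n\ge\max(n\ell,\tau_n)+n\min(\ell,n)-n\ell .
$$
The right side is at least $n^2$ if $\ell\ge n$, and at least $\tau_n$ if $\ell\le n$. □

**Corollary 6.1** *Let $L\le n^2$. Suppose that for every nonempty $U\subseteq S$, some port in $P^\circ$ belongs to at least one and at most $n$ members of $U$. Then $n^*\le n$.*

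**Proof:** By Theorem 6.1 it suffices to show that $\tau_n=L$. Take all $c_i=1$, and take $\zeta_1,\dots,\zeta_n$ as in Lemma 4.1 for $\tanh'$. Suppose that the rows of the flat Jacobian satisfy a relation with coefficients $r_s$ and nonempty support $U$. Choose a port $p$ for $U$ as in the hypothesis. The columns of the variables $\zeta_{ip}$ give
$$
\sum_{s\in U:\ p\in P(s)}r_s\tanh'(h_s\cdot\zeta_i)=0,\qquad i=1,\dots,n .
$$
This is a nontrivial relation among at most $n$ of the vectors in Lemma 4.1, a contradiction. □

A nonempty sequence is a DOAG with $o=1$. Its supersource carries its last element, and the child of the supersource is the sequence with that element deleted. Equation (1) is then the standard recurrent network.

**Theorem 6.2** *For any $L$ distinct nonempty sequences with categorical labels,*
$$
\sqrt L-\frac m2-1\le n^*\le\lceil\sqrt L\,\rceil .
$$
*The same bounds hold for $L$ distinct sequences of vectors in $\mathbb R^m$, provided that all have length at least two and that no more than $\lceil\sqrt L\rceil$ of them coincide after deletion of the last element.*

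**Proof:** If $\rho_n=L$, then $L\le W\le(n+m/2+1)^2$. This gives the lower bound.

Put $n=\lceil\sqrt L\rceil$. Under the condition of the second assertion, any pointer port of a member of $U$ satisfies the hypothesis of Corollary 6.1.

For categorical labels, suppose that this hypothesis fails for some $U$. Then every port in $P(U)$ belongs to at least $n+1$ members of $U$. Take $n+1$ members with the same last symbol. At most one of them has length one, so they have at least $n$ distinct pointer ports. Each of these ports belongs to at least $n+1$ members of $U$, and no member has two pointer ports. Hence $|U|\ge n(n+1)>L$, which is impossible. □

### 6.1 Examples of application

Consider first $L=10^6$ distinct binary words of a common length, and suppose that each symbol occurs at least twice in a non-final position. The procedure of Gori and Sperduti (2005) starts from one equation per symbol, and here neither equation can be split. It can then discard at most two of the distinct proper prefixes. The reduction pointer is thus at least $L/2-2$, and it grows with the length of the words. Theorem 6.2 gives $998\le n^*\le1000$ for every length, and $2000$ units load all targets.

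Next take $K$ distinct trees, and form all trees whose root has a fixed label and three of these trees as children. Here $L=K^3$, so a count of weights suggests about $K^{3/2}$ units. Corollary 5.1 shows that the true order, for a fixed alphabet, is $K^2$. The reuse of substructures can therefore make a training set harder to load.

Finally, let $w_1,\dots,w_L$ be distinct nonempty binary words of a common length, and let $a_1,\dots,a_L$ be further symbols. Compare the training sets
$$
\{a_lw_l:\ l\le L\}\qquad\text{and}\qquad\{a_1a_2\cdots a_Lw_l:\ l\le L\}.
$$
They have the same size and the same alphabet, and a single hidden unit already has more than $L$ weights. In the first set the routes starting at the labels $a_l$ are disjoint, so $\nu=1$ and the threshold is bounded.

In the second set, every route that begins with a label contains one of three ports: a binary label, or the pointer port of the common prefix $a_1\cdots a_L$. Thus $L\le\nu^2+3\nu$, and the threshold has order $\sqrt L$. The routing index detects this bottleneck however far it lies from the supersources.

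## 7 Conclusions

For categorical labels, the number of hidden units that a training set requires is determined, up to a factor depending only on the outdegree, by a flow through its minimal DOAG. The exact threshold can be found in randomized polynomial time. For sequences over a fixed alphabet it agrees with the count of weights up to an additive constant, so neither the length of the sequences nor their overlaps reduce the usable number of weights by more than a lower-order term.

These results have three limits. The lower bounds concern real targets, and a classification task may need fewer units. Suboptimal local minima may remain in the exceptional null set of Proposition 3.1. Finally, algebraic independence gives no estimate of the smallest singular value of the Jacobian, so we obtain no bound on the size of the weights or on training time. Whether weights of polynomial length can always be found in polynomial time at the width given by Theorem 5.1 remains open.
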